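# A Double Counting Proof of Wallace's Theorem on Beneficial Local Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Wallace's theorem that local descent reaches the optimum in no more expected steps than blind search. The model and the assumptions are Wallace's: the full Neighbours Similar Fitness (NSF) property holds from the starting level, the average NSF weight there is at least one, and no level up to the starting level is rarer than the optimum. The original proof uses an auxiliary search process and five lemmas, three of them proved by induction. The new proof writes one inequality for each level and adds them up. Wallace's theorems on a single search step and on seeding by blind search are also proved. Finally, a weighted form of the same sum gives a partial answer to Wallace's question about average weights below one. It applies when the fitness probabilities are positive and log-concave below the starting level.

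## 1. Introduction

### 1.1 Local descent and blind search

Blind search evaluates points drawn at random from the whole search space. Local descent evaluates random neighbours of its current point, and moves when it finds a better one. Descent may improve more often, but blind search may improve by much more. It is therefore not obvious which of them reaches the optimum first.

Wallace [1] studies this question in a model that records only the fitness of the current point. In that model, local descent is *beneficial* if its expected number of steps to the optimum is at most that of blind search.

### 1.2 Conditions on the neighbourhood and the problem

The NSF weight compares how often a given fitness difference occurs among neighbours with how often it occurs in the whole space. The full NSF property has three parts:

- smaller differences have at least as much weight as larger ones;
- weights do not fall as the search approaches the optimum;
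- neighbourhoods are not skewed towards worse points.

Theorem 7 of [1] assumes full NSF, an average weight of at least one at the starting level, and that no level up to the starting level is rarer than the optimum. It concludes that local descent is beneficial.

### 1.3 Aim of this paper

Our aim is a simpler proof of that theorem, which appears here as Theorem 2. The proof has two ideas.

Firstly, the expected number of steps from a level is replaced by its maximum over that level and all better ones. This maximum satisfies one linear inequality at each level, involving only the weights of the starting level.

Secondly, these inequalities are added and their terms are grouped by the length of the jump. Jumps of any one length cover the whole range of levels, so each length contributes its entire weight. The average weight then appears directly.

The complete argument is in Appendix B, and it uses nothing beyond the definitions.

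## 2. Related Work

Wallace and Aleti [2] introduced a form of NSF to explain why neighbourhood search can escape the no free lunch theorems [4]. They treat a single search step. Wallace [1] formulated the property in terms of weights and proved the theorem on local descent. A later paper [3] reworks the single step result and studies descent towards a general target cost. Its results on target costs are not examined here, and our comparison of proofs is with [1].

The proof in [1, Appendix C] introduces an auxiliary descent in which all levels are equally probable. One induction bounds the expected length of that descent, with the help of a lemma on averages of weights. A second induction shows that this length is monotone in the starting level. A third uses the monotonicity to compare the real descent with the auxiliary one. None of these steps is needed below. Together, Wallace's lemmas also yield the factor $1/\bar r(k)$ in our Theorem 2, so it is the proof of that theorem that is new.

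First-step equations are a standard tool in the analysis of evolutionary algorithms. The fitness level method [5] adds the expected waiting times at all levels. This is too weak here: with $k$ equally probable levels below the start, it overestimates even blind search by the factor $1+\frac12+\dots+\frac1k$. Its refinements [7, 8, 9] estimate coefficients such as the probability of visiting each level. Drift analysis [6] requires a potential function to be supplied and checked. Our proof needs neither visiting probabilities nor an explicit potential. A related process, in which jump lengths have a fixed distribution, is studied in [10].

For the two companion theorems we claim no new method. The proof of Theorem 1 uses the sign-change argument behind Chebyshev's sum inequality, which appears in both [1] and [2]. The decreasing share of improving points used in its second case is Lemma 2 of [2]. The deduction of Theorem 4 is Wallace's.

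## 3. Properties assumed for local descent

All definitions are those of [1]. Fitness is a cost to be minimised.

### 3.1 Definitions

- The cost levels are $0,\dots,k_{max}$, and $0$ is optimal.
- $p(i)$ is the probability that a random point has cost $i$. The optimum is attained, so $p(0)>0$.
- $pn(j,i)$ is the probability that a random neighbour of a point of cost $j$ has cost $i$.
- Both probabilities are zero for $i$ outside the cost range.
- $p(j\pm\delta)=p(j-\delta)+p(j+\delta)$, and likewise for $pn(j,j\pm\delta)$.

For $\delta\ge1$, the *NSF weight* $r(j,\delta)\ge0$ is given by
$$pn(j,j\pm\delta)=r(j,\delta)\,p(j\pm\delta).$$
If $p(j\pm\delta)=0$, both sides vanish and the value of the weight plays no part.

The starting level is $k\ge1$, since descent from level $0$ takes no steps. The *average weight* is
$$\bar r(k)=\frac1k\sum_{\delta=1}^k r(k,\delta).$$
The blind, neighbourhood and weighted probabilities of improving are
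$$p^<(k)=\sum_{i<k}p(i),\qquad pn^<(k)=\sum_{i<k}pn(k,i),\qquad pbr^<(k)=\sum_{\delta=1}^k r(k,\delta)\,p(k-\delta).$$

### 3.2 The starting level

**Definition 1 (GE).** Let $k_{mod}$ be the largest level such that $p$ is nondecreasing on $0,\dots,k_{mod}$. The level $k$ is *good enough* if $2k\le k_{mod}$.

### 3.3 NSF and full NSF

**Definition 2 (NSF).** $NSF(j)$ holds if, for all $\delta\ge1$,
$$pn(j,j-\delta)\ge r(j,\delta)\,p(j-\delta),\tag{N1}$$
$$r(j,\delta)\ge r(j,\delta+1).\tag{N2}$$
A neighbourhood satisfying (N1) is called *normal*.

**Definition 3 (full NSF).** Full NSF holds from level $k$ if $NSF(j)$ holds for every $j\le k$, and
$$r(j,\delta)\ge r(j',\delta)\qquad\text{for }1\le\delta\le j<j'\le k.\tag{N3}$$

## 4. Probability of Improving in One Step

The first result is Theorem 5 of [1], together with its strict form, Lemma 13 of [1]. The proof of Theorem 2 does not depend on it.

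**Theorem 1.** *Assuming*

- *$k$ is good enough,*
- *$NSF(k)$ holds,*
- *either $\bar r(k)\ge1$ or $pn(k,k)\le p(k)$,*

*it follows that*
$$pn^<(k)\ge pbr^<(k)\ge p^<(k).$$
*The last inequality is strict if $pn(k,k)\le p(k)$, $r(k,1)>1$, and $p(\ell)>0$ for some $\ell>k_{mod}$.*

Appendix A obtains both alternatives from a single inequality.

## 5. Expected Number of Steps

### 5.1 Local descent

From level $j$, descent waits an expected $1/pn^<(j)$ steps for an improvement. It then continues from level $i<j$ with probability $pn(j,i)/pn^<(j)$.

**Definition 4.** Set $steps(0)=0$ and, for $j\ge1$,
$$steps(j)=\frac1{pn^<(j)}+\sum_{i<j}\frac{pn(j,i)}{pn^<(j)}\,steps(i).$$
The expected number of steps taken by blind search is $blind=1/p(0)$.

A better starting level can give a slower descent, even under full NSF. For example, let $p$ be uniform on $0,\dots,4$. Let $pn(j,i)=1/5$, except that $pn(2,0)=2/5$ and $pn(2,4)=0$. All the weights equal $1$ and full NSF holds, yet $steps(1)=5$ and $steps(2)=10/3$. This is why our proof works with the running maximum of $steps$.

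### 5.2 The theorem on local descent

**Theorem 2.** *Assuming*

- *full NSF holds from level $k$,*
- *$p(i)\ge p(0)$ for all $i<k$,*
- *$\bar r(k)>0$,*

*it follows that*
$$steps(j)\le\frac{blind}{\bar r(k)}\qquad\text{for all }j\le k.$$
*In particular, if $\bar r(k)\ge1$ then $steps(k)\le blind$.*

The last sentence gives Theorem 7 of [1]. Appendix B contains the proof.

The bound can be attained. Let $p$ be uniform on $0,\dots,200$. Give each adjacent level neighbour probability $1/3$, and put the remainder on the current level. Then $\bar r(k)=67/k$ and $blind=201$, while $steps(k)=3k$.

### 5.3 Average weights below one

Wallace [1] leaves open whether the theorem extends to $\bar r(k)<1$. The last example, with $k>67$, shows that some replacement condition is needed. Theorem 1 suggests the condition $pn(k,k)\le p(k)$. Adding our inequalities with different multipliers shows that this works for a natural family of distributions.

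**Theorem 3.** *Assuming*

- *full NSF holds from level $k$, and $\bar r(k)>0$,*
- *$p(i)>0$ for all $i<k$,*
- *$p(a)\,p(b)\ge p(0)\,p(a+b)$ for all $a,b\ge0$ with $a+b<k$,*

*it follows that*
$$steps(k)\le blind\times\frac{p^<(k)}{pbr^<(k)}.$$
*If also $k$ is good enough and $pn(k,k)\le p(k)$, then $steps(k)\le blind$, even when $\bar r(k)<1$.*

Appendix C contains the proof.

The product condition holds whenever $p$ is positive and log-concave on $0,\dots,k-1$. In that case the ratios $p(i+1)/p(i)$ are nonincreasing, so $p(a+b)/p(b)\le p(a)/p(0)$. This covers uniform, positive linear and binomial probabilities.

The product condition cannot simply be dropped. On the levels $0,\dots,8$, take
$$p=\tfrac1{15}\,(1,1,1,2,2,2,2,2,2).$$
Let $pn(j,i)=\frac{13}4\,p(i)$ when $|i-j|=1$, and put the remaining probability on $i=j$. Then $r(j,1)=13/4$ and all other weights are zero, so full NSF holds. The level $k=4$ is good enough, and $pn(4,4)=2/15=p(4)$. Nevertheless
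$$steps(4)=\sum_{i=0}^3\frac4{13\,p(i)}=\frac{210}{13}>15=blind.$$

## 6. Starting local descent by blind search

Suppose blind search runs until it finds a cost below $k$, and local descent then takes over. The expected total number of steps satisfies
$$blsteps(k)=1+\sum_{i=1}^{k-1}p(i)\,steps(i)+\bigl(1-p^<(k)\bigr)\,blsteps(k).$$

**Theorem 4.** *Assuming the conditions of Theorem 2, with $\bar r(k)\ge1$, it follows that*
$$blsteps(k)\le blind.$$

This is Theorem 8 of [1]. It is deduced in Appendix D.

## 7. The contribution of this paper

Wallace's theorem on local descent follows from adding $k$ inequalities, and each assumption has a clear role in the sum. Full NSF lets the weights of the starting level stand in for those of every better level. The rarity of the optimum lets $p(0)$ stand in for every $p(i)$. The average weight is the coefficient that remains.

The same inequalities handle average weights below one under the conditions of Theorem 3. The counterexample in Section 5.3 has $pn(j,j)\le p(j)$ at the starting level but not at better levels. We do not settle whether imposing this at every level $j\le k$ would make the product condition unnecessary.

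## Appendix A. Proof for a single step

*Proof of Theorem 1.* Summing (N1) gives $pn^<(k)\ge pbr^<(k)$. Write $e_\delta=r(k,\delta)-1$, so that
$$G:=pbr^<(k)-p^<(k)=\sum_{\delta\ge1}e_\delta\,p(k-\delta).$$
If $e_k\ge0$, every term is nonnegative by (N2), and the first term is positive when $r(k,1)>1$. This settles both claims in that case.

Otherwise, let $t\le k$ be the first index with $e_t<0$. Suppose $p(k-\delta)=s_\delta\mu_\delta$ for all $\delta\ge1$, where $s$ and $\mu$ are nonnegative and $s$ is nonincreasing. By (N2), $e_\delta(s_\delta-s_t)\ge0$ for every $\delta$. Hence
$$G\ge s_t\sum_{\delta\ge1}e_\delta\,\mu_\delta.\tag{A.1}$$
Each alternative provides a factorisation for which this sum is nonnegative.

- If $\bar r(k)\ge1$, take $s_\delta=p(k-\delta)$, with $\mu_\delta=1$ for $\delta\le k$ and $\mu_\delta=0$ otherwise. The sequence $s$ is nonincreasing by GE. The sum equals $k(\bar r(k)-1)\ge0$.
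- If $pn(k,k)\le p(k)$, take $\mu_\delta=p(k\pm\delta)$, with $s_\delta=p(k-\delta)/p(k\pm\delta)$ for $\delta\le k$ and $s_\delta=0$ otherwise. For $\delta\le k$, GE makes $p(k-\delta)$ positive and nonincreasing, and $p(k+\delta)$ nondecreasing. So $s$ is nonincreasing. The sum equals $(1-pn(k,k))-(1-p(k))\ge0$.

For the strict form, use the second factorisation and consider $\delta=\ell-k>k$. Here $e_\delta<0$, $\mu_\delta>0$ and $s_\delta=0<s_t$, so (A.1) is strict. ∎

## Appendix B. Proof for local descent

*Proof of Theorem 2.* For $0\le i<m\le j\le k$, conditions (N1), (N3) and (N2) give, in that order,
$$pn(m,i)\ \ge\ p(i)\,r(m,m-i)\ \ge\ p(i)\,r(k,m-i)\ \ge\ p(i)\,r(k,j-i).\tag{B.1}$$
In particular $pn(m,m-1)\ge p(m-1)\,r(k,1)>0$, since $r(k,1)\ge\bar r(k)$. So $steps$ is finite on $0,\dots,k$. Put
$$M(j)=\max_{0\le i\le j}steps(i).$$
Then $M$ is nondecreasing and $M(0)=0$.

**One inequality for each level.** Fix $j\in\{1,\dots,k\}$, and choose $m\in\{1,\dots,j\}$ with $steps(m)=M(j)$. By Definition 4 and (B.1),
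$$1=\sum_{i<m}pn(m,i)\bigl(steps(m)-steps(i)\bigr)\ \ge\ \sum_{i<j}p(i)\,r(k,j-i)\bigl(M(j)-M(i)\bigr).\tag{B.2}$$
Here we used $steps(m)-steps(i)\ge M(j)-M(i)\ge0$ for $i<m$. The terms on the right with $i\ge m$ are zero.

**Adding the inequalities.** For each jump length $\delta\in\{1,\dots,k\}$,
$$\sum_{j=\delta}^k\bigl(M(j)-M(j-\delta)\bigr)\ \ge\ M(\delta)+\sum_{j=\delta+1}^k\bigl(M(j)-M(j-1)\bigr)=M(k).\tag{B.3}$$
Now add (B.2) over $j=1,\dots,k$, use $p(i)\ge p(0)$, and group the terms by $\delta=j-i$:
$$k\ \ge\ p(0)\sum_{\delta=1}^k r(k,\delta)\sum_{j=\delta}^k\bigl(M(j)-M(j-\delta)\bigr)\ \ge\ p(0)\,k\,\bar r(k)\,M(k).$$
Thus $M(k)\le blind/\bar r(k)$. ∎

## Appendix C. Proof for average weights below one

*Proof of Theorem 3.* The derivation of (B.2) and (B.3) used only full NSF, $\bar r(k)>0$, and $p(i)>0$ for $i<k$. So both inequalities still hold.

Multiply (B.2) by $p(k-j)$ and add over $j=1,\dots,k$. The product condition gives $p(k-j)\,p(j-\delta)\ge p(0)\,p(k-\delta)$. With (B.3), this yields
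$$p^<(k)\ \ge\ \sum_{\delta=1}^k r(k,\delta)\sum_{j=\delta}^k p(k-j)\,p(j-\delta)\bigl(M(j)-M(j-\delta)\bigr)\ \ge\ p(0)\,pbr^<(k)\,M(k).$$
Since $pbr^<(k)\ge r(k,1)\,p(k-1)>0$, the first claim follows. Under the additional assumptions, Theorem 1 gives $pbr^<(k)\ge p^<(k)$, which proves the second. ∎

## Appendix D. Proof for descent started by blind search

*Proof of Theorem 4.* Theorem 2 gives $steps(i)\le blind$ for every $i\le k$. Since $1=p(0)\,blind$,
$$p^<(k)\,blsteps(k)=1+\sum_{i=1}^{k-1}p(i)\,steps(i)\ \le\ p^<(k)\,blind.$$
Divide by $p^<(k)>0$. If blind search also hands over at cost $k$ itself, the same calculation applies with the sums extended to $i=k$. ∎
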